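# Sampled Ambiguity Sets under Matrix Moment Bounds: Distribution-Free Guarantees That Are Sharp for Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributionally robust optimization (DRO) with an upper bound on a positive semidefinite matrix of moments, as in the Delage–Ye model, when the support set is replaced by $N$ independent samples. For every sampling distribution, sample size and dimension, we give an explicit convex set of measures with the following property: each is exactly the expectation of a random measure on the sample that always satisfies the matrix bound. For rank-one moment functions this determines the set of all such expectations up to a factor 4, and the factor is optimal.

Under a Slater condition, and second-moment and covering assumptions on the loss, we enclose the discretized optimal value between the values of two DRO problems with a cap on the likelihood ratio. The enclosure holds with prescribed probability and an explicit error. For Gaussian tensor models with $N$ proportional to the dimension, the convex set is the exact limit. In particular, a bound of $\gamma>1$ times the second-moment matrix in dimension $d\to\infty$ becomes feasible with $(1+o(1))\,d/(\sqrt\gamma-1)^2$ samples for every distribution with finite second moments, and the Gaussian distribution needs that many.

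**Keywords:** discretization of ambiguity set, matrix moment conditions, sample complexity, barrier method, Marchenko–Pastur law

**Classification:** 90C15, 90C22, 60B20

## 1 Introduction

When the loss or the support set has no convenient structure, a distributionally robust problem is usually solved by restricting the distributions to finitely many sampled points (cf. Pflug and Wozabal [16], Xu et al. [22]). One then needs to know how many points to draw, and which problem is being solved when only a moderate number is affordable.

We consider the problem

$$\vartheta:=\inf_{x\in X}\ \sup_{Q\in\mathcal C}\mathbb E_Q[f(x,\xi)],\qquad \mathcal C:=\{Q\in\mathscr P(\Xi):\ \mathbb E_Q[\Psi]\preceq I,\ \mathbb E_Q[\psi]\in\mathcal K\}. \tag{1}$$

Here $\Psi:\Xi\to\mathcal S^d_+$ and $\psi:\Xi\to\mathbb R^d$ are measurable, $\psi\psi^T\preceq\Psi$, and $\mathcal K\subset\mathbb R^d$ is closed and convex. The main example is the ambiguity set of Delage and Ye [6], where

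$$\psi=(\gamma_2\Sigma_0)^{-1/2}(\xi-\mu_0),\qquad \Psi=\psi\psi^T,\qquad \mathcal K=\{z:|z|^2\le\gamma_1/\gamma_2\}. \tag{2}$$

Let $\xi^1,\dots,\xi^N$ be independent samples from a distribution $P$. Denote by $\mathcal C_N$ the set of measures in $\mathcal C$ supported on the sample, and by $\vartheta_N$ the value of (1) with $\mathcal C_N$ in place of $\mathcal C$.

Liu, Pichler and Xu [12] prove $\vartheta-\vartheta_N=O(\beta_N)$, where $\beta_N$ is the covering radius of the sample. They assume a Slater condition, bounded support and Lipschitz data. They note that this bound may suffer from the curse of dimensionality, unlike bounds for sample average approximation. Indeed, on $[-1,1]^d$ a volume comparison gives $\beta_N\ge c\sqrt d\,N^{-1/d}$, so the bound is informative only for exponentially large $N$.

We show that, for the ambiguity sets in (1), the error is governed by the likelihood ratio $w=dQ/dP$ of the relevant distributions. The main contributions are as follows.

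We prove an exact representation theorem (Theorem 3). Suppose that for some $Y\succ0$ the denominator below is positive and

$$Y+\mathbb E_P\left[\frac{w}{1-w\operatorname{tr}(Y^{-1}\Psi)/N}\,\Psi\right]\preceq I. \tag{3}$$

Then the sample can be weighted so that the matrix bound always holds and the expected weighted measure equals $wP$. Nothing else is assumed about $P$, $N$ or $d$. For $\Psi$ of rank one, this identifies all attainable expected measures up to a factor 4 (Theorem 4).

We enclose $\vartheta_N$ between the values of two problems of type (1) with a cap on $w$ (Theorem 9). The lower bound requires a Slater point obeying the cap, and second-moment and covering conditions on the loss. Bounded support and continuity in $\xi$ are not needed. For the Delage–Ye set on a cube with uniform sampling, and bounded Lipschitz losses depending on $k$ coordinates, the error is $O((d/N)^{1/(k+2)})$ up to a logarithm, provided the decision set has metric entropy $O(d)$ (Example 10).

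We prove that (3) describes the exact limit of the sampled set for Gaussian tensor models in which $N$ is proportional to $d$ (Theorem 11). As a consequence, the factor 4 is optimal, and Gaussian sampling is asymptotically the worst case for feasibility of a second-moment bound (Corollaries 6 and 12).

Several lines of earlier work are related. The scenario approach of Calafiore and Campi [3] controls constraint violation with a sample size proportional to the number of dual variables, which is of order $d^2$ here. For its conversion into bounds on the value see Mohajerin Esfahani et al. [15]. Hayakawa et al. [9] show, under hypercontractivity, that moment equalities become feasible with a sample size proportional to their number.

A direct approach to the matrix bound is to use the importance weights $w(\xi^i)/N$ with the matrix Chernoff inequality (Tropp [20]). This costs a factor $\log d$ in the sample size. For those weights the dimensional loss can be avoided only under further assumptions on $P$; see Srivastava and Vershynin [19] and Guédon et al. [8]. Downweighting a heavy-tailed sample to bound its covariance, with unspecified constants, is known in robust statistics (Diakonikolas et al. [7]).

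Our construction uses the barrier method of Batson, Spielman and Srivastava [1]. The idea of keeping an expected resolvent monotone comes from its randomized versions; see Lee and Sun [10], Cohen et al. [5] and Chkifa and Dolbeault [4]. There the algorithm chooses the sampling probabilities, whereas here they are prescribed and the weights must reproduce a given measure.

The constant $(1+\sqrt\theta)^2$ below is the edge of the Marchenko–Pastur law [13]. It also appears in the theorem of Marcus, Spielman and Srivastava [14], which concerns an event of positive probability. Condition (3) is an inequality version of the Marchenko–Pastur equation and resembles Lehner's formula [11]. To our knowledge, its distribution-free validity for weighted samples, and its exactness when the weights may depend on the whole sample, are new.

**Notation.** $\mathcal S^d_+$ is the cone of positive semidefinite $d\times d$ matrices, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. An expectation without a subscript is taken under $P$ or under the law of the sample. We write $\Psi_i:=\Psi(\xi^i)$. A *density* is a nonnegative $P$-integrable function, whose mass need not be one. A supremum over the empty set is $-\infty$.

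## 2 Weighting rules and certified densities

We first treat the matrix constraint alone. The conditions on total mass and on $\mathbb E_Q[\psi]$ are restored in Section 3.2.

**Definition 1.** A *weighting rule* is a measurable map from samples to vectors $p\in\mathbb R^N_+$ such that $\sum_ip_i\Psi_i\preceq I$ for every sample. The expectation of the random measure $\sum_ip_i\delta_{\xi^i}$ is $wP$, where

$$w(\xi)=\sum_{i=1}^N\mathbb E[p_i\mid\xi^i=\xi].$$

We denote by $\mathcal M_N$ the set of densities obtained in this way.

**Definition 2.** For $Y\succ0$ put $q_Y:=\operatorname{tr}(Y^{-1}\Psi)$. A density $w$ is *certified by* $Y$ if $wq_Y<N$ almost surely and

$$Y+\mathbb E[\tilde w\Psi]\preceq I,\qquad\text{where }\ \tilde w:=\frac{w}{1-wq_Y/N}.$$

We denote by $\mathcal F_N$ the set of certified densities.

The relation between $w$ and $\tilde w$ can be inverted:

$$w=\frac{\tilde w}{1+\tilde wq_Y/N}. \tag{4}$$

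The set $\mathcal F_N$ is convex. Indeed, where $\Psi\ne0$, the function $Y\mapsto1/q_Y$ is positive, homogeneous of degree one and has convex superlevel sets, so it is concave. Hence $\tilde w=w+w^2/(N/q_Y-w)$ is jointly convex in $(w,Y)$.

For $\theta>0$ we also consider the simpler set of densities

$$\mathcal O_N(\theta):=\{w:\ \mathbb E[w\Psi]\preceq I,\ \ w\operatorname{tr}\Psi\le\theta N\ \text{ a.s.}\}.$$

## 3 Discrete approximation of the ambiguity set

### 3.1 Exact representation

**Theorem 3 (Representation of certified densities).** *We have $\mathcal F_N\subset\mathcal M_N$. More precisely, let $w$ be certified by $Y$. Then there is a weighting rule in which $p_i$ depends only on $\xi^1,\dots,\xi^i$ and, almost surely,*

$$p_i\le\frac{\tilde w(\xi^i)}N,\qquad \mathbb E[p_i\mid\xi^i]=\frac{w(\xi^i)}N.$$

*Proof.* Set $w=0$ on the null set where $wq_Y\ge N$. Put $\omega:=\tilde w/N$, $\Delta:=\mathbb E[\omega\Psi]$ and $S_0:=Y$. For $i=1,\dots,N$ define

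$$M_i:=(S_{i-1}+\Delta)^{-1},\qquad t_i:=\frac{\omega(\xi^i)}{1+\omega(\xi^i)\operatorname{tr}(M_i\Psi_i)},\qquad S_i:=S_{i-1}+\Delta-t_i\Psi_i.$$

*Feasibility.* Suppose that $S_{i-1}\succ0$. Let $Z:=M_i^{1/2}\Psi_iM_i^{1/2}$ and $q:=\operatorname{tr}Z$. The eigenvalues of $Z$ lie in $[0,q]$, and $t_iq<1$. Hence

$$S_i=M_i^{-1/2}(I-t_iZ)M_i^{-1/2}\succ0.$$

By induction $S_N\succ0$, and therefore $\sum_it_i\Psi_i\prec Y+N\Delta\preceq I$.

*The resolvent decreases in expectation.* For $z\in[0,q]$,

$$\frac1{1-t_iz}\le1+\frac{t_iz}{1-t_iq}=1+\omega(\xi^i)z.$$

Applying this to the eigenvalues of $Z$ gives

$$S_i^{-1}\preceq M_i+\omega(\xi^i)M_i\Psi_iM_i.$$

The matrix $M_i$ depends only on $\xi^1,\dots,\xi^{i-1}$. Moreover, two applications of the resolvent identity give

$$S_{i-1}^{-1}=M_i+M_i\Delta M_i+M_i\Delta S_{i-1}^{-1}\Delta M_i.$$

The last term is positive semidefinite, so

$$\mathbb E[S_i^{-1}\mid\xi^1,\dots,\xi^{i-1}]\preceq M_i+M_i\Delta M_i\preceq S_{i-1}^{-1}.$$

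Since $M_i\preceq S_{i-1}^{-1}$, we obtain

$$\mathbb E[M_i]\preceq Y^{-1}\qquad\text{for all } i. \tag{5}$$

*The weights are large enough on average.* The function $q\mapsto\omega/(1+\omega q)$ is convex and nonincreasing, and $M_i$ is independent of $\xi^i$. Jensen's inequality, (5) and (4) yield

$$\tau_i(\xi):=\mathbb E[t_i\mid\xi^i=\xi]\ge\frac{\omega(\xi)}{1+\omega(\xi)q_Y(\xi)}=\frac{w(\xi)}N.$$

Finally, put $p_i:=t_i\,w(\xi^i)/(N\tau_i(\xi^i))$, with $p_i:=0$ if $w(\xi^i)=0$. Then $p_i\le t_i\le\omega(\xi^i)$, so the matrix bound is preserved, and $p_i$ has the required conditional expectation. □

The proof uses no concentration of the quantities $\operatorname{tr}(M_i\Psi_i)$. By convexity, their fluctuations only increase the expected weights. This is why no regularity of $P$ is required.

**Theorem 4 (Two-sided description).** *For every $P$, $N$ and $\theta>0$,*

$$(1+\sqrt\theta)^{-2}\,\mathcal O_N(\theta)\subset\mathcal F_N. \tag{6}$$

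*For $w\in\mathcal O_N(\theta)$, the certificate of $v:=(1+\sqrt\theta)^{-2}w$ can be chosen so that $\tilde v\le w$. If $\Psi$ has rank at most one, then*

$$\tfrac14\,\mathcal O_N(1)\subset\mathcal F_N\subset\mathcal M_N\subset\mathcal O_N(1). \tag{7}$$

*Proof.* Take $Y=yI$ with $y:=\sqrt\theta/(1+\sqrt\theta)$. Then $v=(1-y)^2w$ and

$$\frac{vq_Y}N\le\frac{(1-y)^2\theta}y=y<1.$$

Thus $\tilde v\le(1-y)w$, and $Y+\mathbb E[\tilde v\Psi]\preceq yI+(1-y)I=I$. This proves (6).

For any weighting rule, taking expectations gives $\mathbb E[w\Psi]\preceq I$. Also $p_i\|\Psi_i\|\le1$, whence $w\|\Psi\|\le N$. In rank one $\|\Psi\|=\operatorname{tr}\Psi$, and (7) follows. □

### 3.2 Approximation with high probability

We next pass from expectations to individual samples.

**Proposition 5.** *Let $w\in\mathcal F_N$. Let $\chi:\Xi\to\mathbb R^k$ be measurable, with $\mathbb E[\tilde w^2(\lambda^T\chi)^2]\le\sigma^2$ for all unit vectors $\lambda$. Put $b:=\mathbb E[w\chi]$ and*

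$$D:=\Big\{\sum_ip_i\chi(\xi^i):\ 0\le p_i\le\tilde w(\xi^i)/N,\ \ \sum_ip_i\Psi_i\preceq I\Big\}.$$

*(i) For each unit vector $\lambda$ and each $u>0$,*

$$\operatorname{Prob}\Big(\max_{z\in D}\lambda^Tz\le\lambda^Tb-u\Big)\le e^{-Nu^2/(2\sigma^2)}.$$

*(ii) If $D$ always lies in the centered ball of radius $R$, then for $r\in(0,1]$ and $u>0$,*

$$\operatorname{Prob}\big(\operatorname{dist}(b,D)>u+2Rr\big)\le(3/r)^k\,e^{-Nu^2/(2\sigma^2)}.$$

*Proof.* Part (i). Let $V:=\max_{z\in D}\lambda^Tz$. Theorem 3 gives $\mathbb E V\ge\lambda^Tb$. Let $V_{-i}$ be the same maximum under the extra restriction $p_i=0$; it does not depend on $\xi^i$. Setting one weight to zero preserves feasibility, so

$$0\le V-V_{-i}\le a(\xi^i),\qquad a:=\tilde w|\lambda^T\chi|/N.$$

Write $\mathbb E_i$ for the conditional expectation given $\xi^1,\dots,\xi^i$, and put $A_i:=\mathbb E_i[V-V_{-i}]\in[0,a(\xi^i)]$. Then $\mathbb E_iV-\mathbb E_{i-1}V=A_i-\mathbb E_{i-1}A_i$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, for every $t>0$ we have

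$$\mathbb E_{i-1}\,e^{-t(A_i-\mathbb E_{i-1}A_i)}\le e^{t^2\mathbb E[a^2]/2}\le e^{t^2\sigma^2/(2N^2)}.$$

Iterating over $i$ and applying Markov's inequality with $t=Nu/\sigma^2$ proves (i).

Part (ii). By Theorem 3, $b$ is the expectation of a point of $D$, so $|b|\le R$. As $D$ is compact and convex, $\operatorname{dist}(b,D)$ is the positive part of the maximum of $\lambda^Tb-\max_{z\in D}\lambda^Tz$ over unit vectors $\lambda$. This function of $\lambda$ is $2R$-Lipschitz. Apply (i) on an $r$-net of the sphere with at most $(3/r)^k$ points. □

**Corollary 6 (Feasibility for every distribution).** *Suppose that $\mathbb E[\Psi]\preceq I/\gamma$ with $\gamma>1$, and that $\mathcal K=\mathbb R^d$. If*

$$u:=\big(1+\sqrt{d/N}\big)^{-2}-1/\gamma>0,$$

*then $\mathcal C_N\neq\emptyset$ with probability at least $1-e^{-Nu^2/2}$. In particular, for fixed $\gamma$ and $\varepsilon>0$, this probability tends to one when $d\to\infty$ and $N\ge(1+\varepsilon)d/(\sqrt\gamma-1)^2$.*

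*Proof.* We work with $\gamma\Psi$ in place of $\Psi$. Put $\theta:=d/N$ and $y:=\sqrt\theta/(1+\sqrt\theta)$. Take $Y=yI$ and $\tilde w\equiv1-y$, and define $w$ by (4). Then $w$ is certified. Since $\mathbb E[q_Y]\le d/y$, Jensen's inequality gives

$$\mathbb E[w]\ge\Big(\frac1{1-y}+\frac\theta y\Big)^{-1}=(1+\sqrt\theta)^{-2}.$$

Apply Proposition 5(i) with $\chi=1$ and $\sigma=1$. With the stated probability there are weights with $\sum_ip_i\Psi_i\preceq I/\gamma$ and $\sum_ip_i\ge1/\gamma$. Dividing by their sum gives an element of $\mathcal C_N$. □

We can now treat total mass, mean and loss together. For $\theta\in(0,1]$ define

$$\varepsilon(\theta):=36\sqrt{\theta\log(e/\theta)}.$$

**Theorem 7 (Approximation of a distribution).** *Let $h\ge d+2$ and $\varepsilon:=\varepsilon(\theta)\le1$. Let $Q=wP$ be a probability measure and $f$ a measurable function. Suppose:*

*(a) $\mathbb E_Q[\Psi]\preceq I$ and $w\,(h+\operatorname{tr}\Psi)\le\theta N$ almost surely,*

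*(b) $\mathbb E_Q[f^2]\le1$ and $f^2\le1+\operatorname{tr}\Psi$.*

*Then, with probability at least $1-e^{-h}$, there is a probability measure $Q_N$ on the sample such that*

$$\mathbb E_{Q_N}[\Psi]\preceq(1+\varepsilon)I,\qquad|\mathbb E_{Q_N}\psi-\mathbb E_Q\psi|\le\varepsilon,\qquad|\mathbb E_{Q_N}f-\mathbb E_Qf|\le\varepsilon.$$

*Proof.* Consider the block diagonal matrix $\Psi':=\operatorname{diag}(\Psi,1,f^2)$ and the vector $\chi:=(\psi,1,f)\in\mathbb R^{d+2}$. We have $\mathbb E_Q[\Psi']\preceq I$ and $w\operatorname{tr}\Psi'\le2\theta N$. By Theorem 4, the density $v:=(1+\sqrt{2\theta})^{-2}w$ is certified for $\Psi'$, with $\tilde v\le w\le\theta N/h$.

We apply Proposition 5 to $v$. Since $\psi\psi^T\preceq\Psi$, we have $\mathbb E_Q[(\lambda^T\chi)^2]\le3$ for unit $\lambda$. We may therefore take $\sigma^2=3\theta N/h$. If $\sum_ip_i\Psi'(\xi^i)\preceq I$, then $\sum_ip_i\le1$, and by the Cauchy–Schwarz inequality each of the three blocks of $\sum_ip_i\chi(\xi^i)$ has norm at most one. Thus we may take $R=\sqrt3$.

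Choose $r=\sqrt\theta$ and $u^2=6\theta\log(3e/\sqrt\theta)$. The failure probability in Proposition 5(ii) is then at most $e^{-h}$. Moreover, $|\mathbb E[v\chi]-\mathbb E_Q\chi|\le2\sqrt{6\theta}$. Outside the exceptional event we obtain weights with $\sum_ip_i\Psi'(\xi^i)\preceq I$ and

$$\Big|\sum_ip_i\chi(\xi^i)-\mathbb E_Q\chi\Big|\le u+2\sqrt{3\theta}+2\sqrt{6\theta}\le\varepsilon/3.$$

Their total mass $m$ lies in $[1-\varepsilon/3,1]$, so $1/m-1\le2\varepsilon/3$. The measure $Q_N:=m^{-1}\sum_ip_i\delta_{\xi^i}$ has the three properties. □

Condition (a) also suggests how to sample. If $P$ is proportional to $(h+\operatorname{tr}\Psi)Q$, the condition holds as soon as $N\ge(h+d)/\theta$.

## 4 The distributionally robust optimization problem

Fix $h\ge d+2$. For $L>0$ we introduce two capped ambiguity sets,

$$\mathcal C(L):=\{wP\in\mathcal C:\ w\,(h+\operatorname{tr}\Psi)\le L\},\qquad\overline{\mathcal C}(L):=\{wP\in\mathcal C:\ w\|\Psi\|\le L\}.$$

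Let $\vartheta(L)$ and $\overline\vartheta(L)$ be the corresponding values of (1). Let $v(x;L)$, $\overline v(x;L)$ and $v_N(x)$ denote the suprema of $\mathbb E_Q[f(x,\xi)]$ over $\mathcal C(L)$, $\overline{\mathcal C}(L)$ and $\mathcal C_N$.

**Assumption 8.**

(a) For each $x\in X$, the function $f(x,\cdot)$ is measurable, $f(x,\cdot)^2\le1+\operatorname{tr}\Psi$, and $\mathbb E_Q[f(x,\xi)^2]\le1$ for all $Q\in\mathcal C$.

(b) There are $\rho\ge0$ and a finite set $X_0\subset X$ such that each $x\in X$ has some $x_0\in X_0$ with $|\mathbb E_Q[f(x,\xi)-f(x_0,\xi)]|\le\rho$ for all $Q\in\mathcal C$.

(c) (Slater condition.) There are $s\in(0,1]$ and $Q_0\in\mathcal C(\theta N)$ such that $\mathbb E_{Q_0}[\Psi]\preceq(1-s)I$ and $\mathcal K$ contains the ball of radius $s$ around $\mathbb E_{Q_0}\psi$.

Condition (a) holds if $|f|\le1$. It also holds for unbounded losses with $|f(x,\xi)|\le|z_x^T\psi(\xi)|$ for some $|z_x|\le1$.

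**Theorem 9 (Quantification of the optimal value).**

*(i) Suppose that Assumption 8 holds with $\theta\le1/2$ and $\varepsilon:=\varepsilon(2\theta)\le s/2$. With probability at least $1-|X_0|e^{-h}$, the set $\mathcal C_N$ is nonempty and*

$$v_N(x)\ge v(x;\theta N)-\frac{4\varepsilon}s-2\rho\qquad\text{for all }x\in X.$$

*In particular, $\vartheta(\theta N)-4\varepsilon/s-2\rho\le\vartheta_N\le\vartheta$ on this event.*

*(ii) Suppose that Assumption 8(a) holds and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\vartheta_N\le\overline\vartheta(N/\delta).$$

*Proof.* Part (i). Fix $x_0\in X_0$. Choose $Q\in\mathcal C(\theta N)$ with $\mathbb E_Q[f(x_0,\xi)]\ge v(x_0;\theta N)-\varepsilon/s$. Following Robinson [17], as in [12], we mix it with the Slater point:

$$Q':=(1-\varepsilon/s)\,Q+(\varepsilon/s)\,Q_0\in\mathcal C(\theta N).$$

Then $\mathbb E_{Q'}[\Psi]\preceq(1-\varepsilon)I$, and $\mathcal K$ contains the ball of radius $\varepsilon$ around $\mathbb E_{Q'}\psi$. The expected loss changes by at most $2\varepsilon/s$.

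Since $\varepsilon\le1/2$, Theorem 7 applies to $Q'$ with $\Psi/(1-\varepsilon)$ and $2\theta$ in place of $\Psi$ and $\theta$. With probability at least $1-e^{-h}$, it gives $Q_N$ with $\mathbb E_{Q_N}[\Psi]\preceq(1-\varepsilon^2)I$ and $\mathbb E_{Q_N}\psi\in\mathcal K$. Thus $Q_N\in\mathcal C_N$, and

$$\mathbb E_{Q_N}[f(x_0,\xi)]\ge v(x_0;\theta N)-3\varepsilon/s-\varepsilon\ge v(x_0;\theta N)-4\varepsilon/s.$$

Take a union bound over $X_0$. As $\mathcal C_N$ and $\mathcal C(\theta N)$ are subsets of $\mathcal C$, Assumption 8(b) extends the estimate to $X$ at the cost $2\rho$.

Part (ii). Fix $x$, and suppose that the event $A:=\{v_N(x)>\overline v(x;N/\delta)\}$ has probability at least $\delta$. On $A$, choose maximizing weights $p$ measurably, and set

$$\overline Q:=\mathbb E\Big[\sum_ip_i\delta_{\xi^i}\ \Big|\ A\Big].$$

This measure belongs to $\mathcal C$ because $\mathcal K$ is closed and convex. Its density satisfies

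$$w(\xi)\|\Psi(\xi)\|=\frac1{\operatorname{Prob}(A)}\sum_i\mathbb E\big[p_i\|\Psi_i\|\mathbb 1_A\mid\xi^i=\xi\big]\le\frac N\delta.$$

Hence $\overline Q\in\overline{\mathcal C}(N/\delta)$. But $\mathbb E_{\overline Q}[f(x,\xi)]=\mathbb E[v_N(x)\mid A]>\overline v(x;N/\delta)$, a contradiction. So $\operatorname{Prob}(A)<\delta$ for each $x$. Letting $x$ run through a minimizing sequence for $\overline v(\cdot\,;N/\delta)$ completes the proof. □

Suppose that $\Psi$ has rank one and $\operatorname{tr}\Psi\ge ch$ almost surely for some $c>0$. Then

$$\mathcal C(L)\subset\overline{\mathcal C}(L)\subset\mathcal C\big((1+1/c)L\big),$$

so both bounds in Theorem 9 involve the same family of problems. The number of samples needed is then determined by the smallest cap $L$ for which the capped problem is accurate. The remaining factors depend only on $c$, the Slater constant, the accuracy and the confidence. When $\operatorname{tr}\Psi$ and $h$ are of order $d$, sampling amounts to adding the constraint $dQ/dP\lesssim N/d$.

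**Example 10 (Moment system due to Delage and Ye [6]).** Let $P$ be uniform on $\Xi=[-1,1]^d$. Consider (2) with $\mu_0=0$, $\Sigma_0=I/3$, and fixed $\gamma_1>0$, $\gamma_2>1$. Assume that $|f|\le1$ and that Assumption 8(b) holds. Assume also that each $f(x,\cdot)$ is 1-Lipschitz and depends only on a set $T$ of $k$ coordinates, which may vary with $x$.

Let $\xi\sim Q\in\mathcal C$, let $U\sim P$ be independent of $\xi$, and let $r\in(0,1)$. Define

$$\xi'_j:=(1-r)\xi_j+rU_j\quad(j\in T),\qquad\xi_j':=U_j\quad(j\notin T).$$

The law of $\xi'$ belongs to $\mathcal C$. Indeed, its mean is no longer than that of $\xi$, and its second-moment matrix is block diagonal with blocks bounded by $\gamma_2I/3$. Its density is at most $r^{-k}$, and the expected loss changes by at most $2r\sqrt k$.

Since $\operatorname{tr}\Psi\le3h$, this law lies in $\mathcal C(4hr^{-k})$. So does $Q_0=P$, which is a Slater point with $s=\min\{1-1/\gamma_2,\sqrt{\gamma_1/\gamma_2}\}$. Take $r=(h/N)^{1/(k+2)}$ and $\theta=4r^2$ in Theorem 9(i). For $N\ge Ch$, with probability at least $1-|X_0|e^{-h}$,

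$$0\le\vartheta-\vartheta_N\le C\Big(\frac hN\Big)^{1/(k+2)}\sqrt{\log\frac Nh}+2\rho.$$

The constant $C$ depends only on $k,\gamma_1,\gamma_2$. If $\log|X_0|=O(d)$, we may take $h=O(d)$. A number of samples linear in $d$ then gives an error of $2\rho$ plus any prescribed amount.

## 5 Sharpness in high dimension

We now show that Definition 2 gives the exact answer for a class of Gaussian models.

Let $\eta$ take the values $c=1,\dots,J$ with probabilities $\pi_c>0$, and let $a_1,\dots,a_J\in\mathbb R^r\setminus\{0\}$. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, independent of $\eta$. We set

$$\xi=(\eta,g),\qquad\psi=a_\eta\otimes g,\qquad\Psi=\psi\psi^T,\qquad d=rn. \tag{8}$$

For $r=1$, the vector $\psi$ is a Gaussian scale mixture. We keep $J$, $r$, $\pi_c$ and $a_c$ fixed, and let $n\to\infty$ with $N/n\to\alpha\in(0,\infty)$.

Let $\mathcal F(\alpha)\subset\mathbb R^J_+$ be the set of Definition 2 for the finite model $\eta\mapsto a_\eta a_\eta^T$, with $\alpha$ in place of $N$. Thus $w\in\mathcal F(\alpha)$ if, for some $Y\succ0$ and $q_c:=a_c^TY^{-1}a_c$,

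$$w_cq_c<\alpha\quad\text{for all } c,\qquad Y+\sum_c\frac{\pi_cw_c}{1-w_cq_c/\alpha}\,a_ca_c^T\preceq I. \tag{9}$$

Its closure $\overline{\mathcal F}(\alpha)$ is compact and convex. We compare it with the random set of all attainable densities of $\eta$,

$$W_n:=\Big\{\Big(\frac1{\pi_c}\sum_{i:\,\eta^i=c}p_i\Big)_{c\le J}:\ p\ge0,\ \ \sum_ip_i\Psi_i\preceq I\Big\}.$$

We use three standard facts about a standard Gaussian vector $G$; see [2] and [21].

- If $F$ is $\ell$-Lipschitz, then $\operatorname{Var}F(G)\le\ell^2$ and $\operatorname{Prob}(F(G)\le\mathbb EF(G)-u)\le e^{-u^2/(2\ell^2)}$.
- If $G\in\mathbb R^n$ and $\|A\|\le1$, then $\operatorname{Prob}(|G^TAG-\operatorname{tr}A|>\epsilon n)\le2e^{-c(\epsilon)n}$, with $c(\epsilon)>0$.
- For independent copies $g^1,\dots,g^N$ of $g$, we have $\|n^{-1}\sum_ig^i(g^i)^T\|\le(2+\sqrt\alpha)^2$ with probability tending to one.

**Theorem 11 (Exact limit).** *In the model (8), the Hausdorff distance between $W_n$ and $\overline{\mathcal F}(\alpha)$ tends to zero in probability.*

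*Proof.* We proceed in four steps.

*Step 1: certified points are attained.* Let $w$ and $Y$ satisfy (9), and put $\tilde w_c:=w_c/(1-w_cq_c/\alpha)$. By (4), the density

$$w^{(n)}(\eta,g):=\frac{\tilde w_\eta}{1+\tilde w_\eta q_\eta|g|^2/N}$$

is certified by $Y\otimes I_n$, and its transform is the bounded function $\tilde w_\eta$. Also $\mathbb E[w^{(n)}\mid\eta=c]\to w_c$ by bounded convergence.

Apply Proposition 5(ii) with $\chi=(\mathbb 1_{\{\eta=c\}}/\pi_c)_{c\le J}$. The constants $k$, $R$ and $\sigma$ do not depend on $n$, so $\operatorname{dist}(w,W_n)\to0$ in probability. By compactness, this holds uniformly over $\overline{\mathcal F}(\alpha)$.

*Step 2: reduction to deterministic weights.* We condition on $\eta^1,\eta^2,\dots$. Almost surely the class sizes satisfy $N_c/n\to\alpha\pi_c$. For $\tau\in\mathbb R_+^N$ write

$$A(\tau):=\frac1n\sum_i\tau_i\Psi_i,\qquad w_c(\tau):=\frac1{n\pi_c}\sum_{i:\,\eta^i=c}\tau_i.$$

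With probability tending to one, $|g^i|^2\ge n/2$ for all $i$. In that case $A(\tau)\preceq I$ forces $\tau_i\le T:=2/\min_c|a_c|^2$.

Rounding each $\tau_i$ down to a multiple of $\epsilon$ preserves feasibility and changes $w(\tau)$ by $O(\epsilon)$. There are only $e^{O(n)}$ rounded vectors. By a union bound, it suffices to prove the following claim.

> If deterministic vectors $\tau=\tau^{(n)}\in[0,T]^N$ satisfy $\operatorname{Prob}(A(\tau)\preceq I)\ge e^{-n^{3/2}}$ and $w(\tau)\to w$ along a subsequence, then $w\in\overline{\mathcal F}(\alpha)$.

*Step 3: reduction to weights constant on classes.* Let $H$ be the matrix with columns $\sqrt{\tau_i/n}\,\psi(\xi^i)$, so that $A(\tau)=HH^T$. Let $F$ be the Frobenius distance from $H$ to the unit ball of the operator norm. Then

$$F^2=\operatorname{tr}\varphi(A(\tau)),\qquad\varphi(x):=(\sqrt x-1)_+^2.$$

As a function of $(g^1,\dots,g^N)$, $F$ is $O(n^{-1/2})$-Lipschitz. It vanishes with probability at least $e^{-n^{3/2}}$. Gaussian concentration gives $(\mathbb EF)^2=O(\sqrt n)$, and hence $\mathbb E[F^2]=o(n)$.

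The function $\varphi$ is convex, so $\tau\mapsto\mathbb E\operatorname{tr}\varphi(A(\tau))$ is convex. It is also invariant under permutations within classes. Let $\bar\tau$ be obtained by averaging $\tau$ within classes, and put $\bar A:=A(\bar\tau)$. Then

$$n^{-1}\,\mathbb E\operatorname{tr}\varphi(\bar A)\to0. \tag{10}$$

The value of $\bar\tau$ on class $c$ tends to $t_c:=w_c/\alpha$.

*Step 4: construction of the certificate.* Regard matrices of order $rn$ as $r\times r$ arrays of $n\times n$ blocks. Let $\operatorname{tr}_n$ replace each block by $1/n$ times its trace. Then $\nu_n(B):=\operatorname{tr}_n\mathbb 1_B(\bar A)$ is an $\mathcal S^r_+$-valued measure of total mass $I$.

For a constant $\Lambda$, we have $\|\bar A\|\le\Lambda$ with probability tending to one. Fix a real number $z\ge z_0:=\Lambda+4T\max_c|a_c|^2$. Put $R:=(zI-\bar A)^{-1}$ and $m_n(z):=\operatorname{tr}_nR$. Let $R_i$ be the resolvent with sample $i$ removed. The identity $zR=I+\bar AR$ and the Sherman–Morrison formula give

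$$zR=I+\sum_i\frac{(\bar\tau_i/n)\,\Psi_iR_i}{1-(\bar\tau_i/n)\operatorname{tr}(\Psi_iR_i)}.$$

The matrix $R_i$ is independent of $g^i$. When $\|\bar A\|\le\Lambda$, it has bounded norm and differs from $R$ by a bounded matrix of rank at most one. Concentration of quadratic forms and a union bound therefore show that

$$\operatorname{tr}_n(\Psi_iR_i)=a_ca_c^T\,m_n(z)+o(1),\qquad c=\eta^i,$$

in probability and uniformly in $i$. The choice of $z_0$ keeps the denominators away from zero. Consequently,

$$z\,m_n(z)=I+\sum_c\frac{\pi_cw_c\,a_ca_c^T\,m_n(z)}{1-t_c\,a_c^Tm_n(z)a_c}+o(1). \tag{11}$$

Pass to a subsequence along which, almost surely, $\|\bar A\|\le\Lambda$ eventually, $n^{-1}\operatorname{tr}\varphi(\bar A)\to0$, and (11) holds for all rational $z\ge z_0$. This is possible by (10) and a diagonal argument. Fix such a realization and a weak limit point $\nu$ of $\nu_n$.

The measure $\nu$ is supported on $[0,1]$. Hence $m(z):=\int(z-x)^{-1}\nu(dx)$ is analytic, positive definite and decreasing on $(1,\infty)$. By (11), for rational $z\ge z_0$,

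$$m(z)^{-1}+\sum_c\frac{\pi_cw_c}{1-t_c\,a_c^Tm(z)a_c}\,a_ca_c^T=zI. \tag{12}$$

Let $z_*$ be the infimum of those $z>1$ for which all denominators in (12) are positive. By analyticity, (12) holds on $(z_*,\infty)$. If $z_*>1$, some denominator with $w_c>0$ tends to zero as $z\downarrow z_*$. This is impossible, because all terms on the left are positive semidefinite and the right side is bounded. Hence $z_*=1$.

For each $z>1$, dividing (12) by $z$ shows that $w/z$ satisfies (9) with $Y=m(z)^{-1}/z$. Letting $z\downarrow1$ proves the claim. □

**Corollary 12.** *Consider the model (8) with $\mathcal K=\mathbb R^d$. Put $m_\alpha:=\max\{\sum_c\pi_cw_c:\ w\in\overline{\mathcal F}(\alpha)\}$.*

*(i) If $m_\alpha<1$, then $\mathcal C_N=\emptyset$ with probability tending to one. If $m_\alpha>1$, and the loss is bounded by one and depends on $\xi$ only through $\eta$, then in probability*

$$\vartheta_N\to\inf_{x\in X}\ \max\Big\{\sum_c\pi_cw_cf(x,c):\ w\in\overline{\mathcal F}(\alpha),\ \sum_c\pi_cw_c=1\Big\}.$$

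*(ii) If $\psi=g/\sqrt\gamma$ with $\gamma>1$, and $\alpha<(\sqrt\gamma-1)^{-2}$, then $\mathcal C_N=\emptyset$ with probability tending to one. Thus the threshold in Corollary 6 is optimal.*

*(iii) For each $\theta>0$, the factor $(1+\sqrt\theta)^{-2}$ in (6) cannot be increased, even for rank-one $\Psi$ and with $\mathcal M_N$ in place of $\mathcal F_N$. In particular, the factor $1/4$ in (7) is optimal.*

*Proof.* Part (i). The first assertion is immediate from Theorem 11. Let $m_\alpha>1$. With probability tending to one, each of the convex sets $W_n$ and $\overline{\mathcal F}(\alpha)$ contains the origin and a point of mass at least $(1+m_\alpha)/2$.

A point of mass one in either set is within $o(1)$ of a point of the other. Mixing the latter with one of these two points restores mass one and moves it by $o(1)$. Hence the sections of mass one converge in the Hausdorff distance, and the inner maxima converge uniformly in $x$.

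Part (ii). Let $J=r=1$ and $a_1=\gamma^{-1/2}$. For $w>0$ and $Y=y\in(0,1)$, condition (9) reads

$$\frac\gamma w\ge\frac1{1-y}+\frac1{\alpha y}.$$

The minimum of the right side is $(1+\alpha^{-1/2})^2$. Thus $m_\alpha=\gamma(1+\alpha^{-1/2})^{-2}$, and (i) applies.

Part (iii). Take $\psi=g$ and $\alpha>1/\theta$. The density $\mathbb 1_{\{|g|^2\le\theta N\}}$ belongs to $\mathcal O_N(\theta)$, and its mass tends to one. On the other hand, every element of $\mathcal M_N$ has mass at most $\mathbb E[\max W_n]$.

We have $\max W_n\le\sum_i|g^i|^{-2}$, which is bounded in $L^2$. Theorem 11 and the computation in (ii), with $\gamma=1$, therefore give

$$\mathbb E[\max W_n]\to(1+\alpha^{-1/2})^{-2}.$$

Let $\alpha\downarrow1/\theta$. □

**Remark 13.** The set $\mathcal F_N$ is not exact for every $P$. Let $\psi$ be uniform on the scaled coordinate vectors $\sqrt d\,e_j$, and let $N/d\to\alpha$. The largest attainable mass is then the fraction of coordinates hit by the sample. It tends to $1-e^{-\alpha}$, which exceeds the Gaussian value $(1+\alpha^{-1/2})^{-2}$.

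## 6 Summary and future work

For ambiguity sets with an upper bound on a positive semidefinite moment matrix, condition (3) identifies measures that a weighted sample reproduces exactly in expectation, under any sampling distribution. In rank one it captures all such measures up to the optimal factor 4, and for the Gaussian models (8) it gives the exact limit. Under Assumption 8, the effect of discretization on the optimal value is controlled by a cap on the likelihood ratio.

Some questions remain open. Theorem 11 does not give the exact limit when the mean constraint is active, or when the loss depends on individual coordinates of $g$. In those cases we have only the bounds of Theorem 9. We do not know whether the logarithm in Theorem 7 is necessary. Finally, two-sided covariance bounds and multistage problems with conditional moment conditions are not treated here.
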